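\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\1{\mathbf{1}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}

\title{A sandwich proof of Gibbs posterior convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
McGoff, Mukherjee and Nobel studied Gibbs posterior inference for a compact family of Gibbs measures fitted to ergodic observations. They proved that the exponential rate of the partition function is the value of a variational problem over joinings, and that the posterior concentrates on the minimizing parameters. We give a short proof of both results, with the same rate function. Both bounds on the rate come from the conditional law of the next symbol under a joining. Conditioning on the infinite past gives the lower bound, by Jensen's inequality. Conditioning on a finite past gives the upper bound, when the joining is a subgradient of the upper growth rate. Birkhoff's theorem is the only ergodic theorem used. The proof needs no ergodic decomposition, weak limits of measures, semicontinuity of entropy, or large deviation principle.
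\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the large sample behavior of loss-based Bayesian inference for dynamical systems. McGoff, Mukherjee and Nobel \cite{MMN} described this behavior by a variational principle in which expected loss is balanced against a divergence from the model. Our aim is to prove their theorem, including the formula for the rate function, from the Gibbs property and textbook facts. We first recall their setting.

\subsection{Observed system}

The data are an initial segment $y,Ty,\dots,T^{n-1}y$ of an orbit of a Borel map $T$ on a complete separable metric space $\cY$. The point $y$ is drawn from a $T$-invariant ergodic Borel probability measure $\nu$. The map $T$ need not be continuous or invertible.

\subsection{Model families}

Let $\cA$ be a finite alphabet and $\cX\subset\cA^{\Z}$ a mixing shift of finite type. It carries the shift $(Sx)_k=x_{k+1}$ and the metric $d_{\cX}(x,x')=2^{-\min\{|k|\,:\,x_k\ne x'_k\}}$. We write $x_i^j=x_i\dots x_j$. For $w\in\cA^n$ put $[w]=\{x\in\cX:x_0^{n-1}=w\}$, and let $\cL_n$ be the set of $w\in\cA^n$ with $[w]\neq\varnothing$.

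The parameter space $(\Theta,d_\Theta)$ is a compact metric space, and $\theta\mapsto f_\theta$ is a continuous map into the Banach space of H\"older functions on $\cX$ of some fixed exponent. Let $\mu_\theta$ be the invariant Gibbs measure of $f_\theta$, and $\cP(f_\theta)$ its pressure. Our starting point is the same classical fact as in \cite[Section 1.2]{MMN}; see \cite{Bowen,PP}. The maps $\theta\mapsto\cP(f_\theta)$ and $\theta\mapsto\mu_\theta$ are continuous, the latter weakly, and there is a constant $K$ such that
\begin{equation}\label{Eqn:Gibbs}
K^{-1}\le\frac{\mu_\theta[w]}{\exp\bigl(\sum_{k=0}^{n-1}f_\theta(S^kx)-n\cP(f_\theta)\bigr)}\le K
\end{equation}
for all $\theta\in\Theta$, $n\ge1$, $w\in\cL_n$ and $x\in[w]$. We use nothing else about Gibbs measures.

\subsection{Inference}

The loss is a function $\ell:\Theta\times\cX\times\cY\to\R$ with two properties:
\begin{itemize}
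\item[(i)] it is continuous;
\item[(ii)] $\sup_{\theta,x}|\ell(\theta,x,y)|$ is bounded by a $\nu$-integrable function of $y$.
\end{itemize}
A third condition, on the modulus of continuity of $\ell$, is imposed in \cite{MMN}. We do not need to assume it. Put $\ell_n(\theta,x,y)=\sum_{k=0}^{n-1}\ell(\theta,S^kx,T^ky)$, and fix a Borel probability measure $\pi_0$ of full support on $\Theta$. The partition functions of a single model and of the whole family are
\[
Z_n^\theta(y)=\int e^{-\ell_n(\theta,x,y)}\,d\mu_\theta(x),
\qquad
Z_n(y)=\int Z_n^\theta(y)\,d\pi_0(\theta).
\]
The Gibbs posterior gives a Borel set $F\subset\Theta$ the mass
\[
\pi_n(F\mid y)=\frac1{Z_n(y)}\int_F Z_n^\theta(y)\,d\pi_0(\theta).
\]

\subsection{Main results}

Let $V$ be the rate function of \cite{MMN}, an infimum over joinings that is recalled in Definition \ref{Def:V}. The following two statements contain Theorems 1 and 2 of \cite{MMN}.

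\begin{theorem}\label{Thm:Rate}
The function $V$ is finite and continuous. For $\nu$-almost every $y$,
\begin{equation}\label{Eqn:Uniform}
\lim_n\,\sup_{\theta\in\Theta}\Bigl|\frac1n\log Z_n^\theta(y)+V(\theta)\Bigr|=0
\end{equation}
and
\begin{equation}\label{Eqn:Rate}
\lim_n-\frac1n\log Z_n(y)=\min_{\theta\in\Theta}V(\theta).
\end{equation}
\end{theorem}

Write $V_*$ for this minimum and $\Theta_{\min}$ for the set on which it is attained.

\begin{theorem}\label{Thm:Posterior}
For $\nu$-almost every $y$ and every open set $U\supset\Theta_{\min}$, the mass $\pi_n(\Theta\setminus U\mid y)$ tends to zero exponentially fast.
\end{theorem}

\section{Joinings and the rate function}

Let $R=S\times T$. A \emph{joining} is an $R$-invariant Borel probability measure on $\cX\times\cY$ whose second marginal is $\nu$. The set of joinings is denoted by $\cJ$. Given $\lambda\in\cJ$, we treat $x$ and $y$ as random variables with joint law $\lambda$, and write $H_\lambda(\,\cdot\mid\cdot\,)$ for conditional Shannon entropy. The \emph{fiber entropy} of $\lambda$ is
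\begin{equation}\label{Eqn:Fiber}
h^\nu(\lambda)=\sup_\xi\,\lim_n\frac1nH_\lambda\bigl(\xi(x),\dots,\xi(S^{n-1}x)\mid y\bigr).
\end{equation}
Here $\xi$ ranges over Borel maps from $\cX$ to finite sets, that is, over finite Borel partitions. The limit exists because the entropies form a subadditive sequence of numbers.

\begin{definition}[{\cite[Definitions 2 and 3]{MMN}}]\label{Def:V}
For $\theta\in\Theta$ and $\lambda\in\cJ$, set
\begin{align*}
D(\lambda:\mu_\theta)&=\cP(f_\theta)-h^\nu(\lambda)-\int f_\theta(x)\,d\lambda(x,y),\\
V(\theta)&=\inf_{\lambda\in\cJ}\Bigl\{\int\ell(\theta,x,y)\,d\lambda(x,y)+D(\lambda:\mu_\theta)\Bigr\}.
\end{align*}
\end{definition}

It is convenient to merge the potential and the loss into
\[
g^\theta(x,y)=f_\theta(x)-\cP(f_\theta)-\ell(\theta,x,y),
\]
so that
\begin{equation}\label{Eqn:V}
-V(\theta)=\sup_{\lambda\in\cJ}\Bigl\{\int g^\theta\,d\lambda+h^\nu(\lambda)\Bigr\}.
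\end{equation}

\section{Connections to earlier work}

The proof in \cite{MMN} works with partitions of $\Theta\times\cX$. Its lower bound is first obtained for ergodic joinings, from a pointwise convergence theorem for fiber entropy \cite{Kifer}. It is then extended by means of the ergodic decomposition of joinings and the harmonicity of fiber entropy \cite{LW}. Its upper bound applies Misiurewicz's method \cite{Mis} to time averages of the posteriors, using a compactness lemma from \cite{Kifer}. Semicontinuity of $V$ is derived from that of fiber entropy \cite{Walters86}. None of these steps occurs below.

Su and Mukherjee \cite{SM} recovered the theorem within a large deviation framework. They separate the conditional large deviation behavior of a single model from an exponential continuity property of the family, and they obtain continuity of $V$. We follow their order, treating one parameter first. The main simplification here is the proof of the single-model formula. Liu, Zhou and Zhou \cite{LZZ} derive formulas of that kind, for bounded observables and an invertible base, from a quenched large deviation principle proved by specification. Lopes, Lopes and Varandas \cite{LLV} treat direct observations and non-additive losses without joinings; their Theorem B assumes that the single-model limit exists and is semicontinuous. The general contraction theory of Mildner \cite{Mildner} also takes a limiting objective as given.

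The single-model formula, Corollary \ref{Cor:VP}, is a symbolic form of the relative variational principle of Ledrappier and Walters \cite{LW}, Bogensch\"utz \cite{Bog} and Kifer \cite{Kifer}. We prove it in full and make no claim to the statement. The proof borrows three ideas.
\begin{itemize}
\item Equilibrium states can be obtained as tangents to the pressure; see Ruelle \cite{Ruelle} and \cite[Chapter 9]{Walters}. Abstract versions, with entropy defined by convex duality, are due to Bi\'s, Carvalho, Mendes and Varandas \cite{BCMV} and, for random systems, to Yang, Chen and Zhou \cite{YCZ}.
\item Playing a finite past against the infinite past is the sandwich argument of Algoet and Cover \cite{AC}.
\item Rassoul-Agha, Sepp\"al\"ainen and Yilmaz \cite{RSY} prove that a quenched free energy exists by trapping it between a duality bound and a change of measure bound.
\end{itemize}

Two choices make the combination short. First, we take the tangent to the integral of a pathwise upper limit. No convergence has to be known beforehand, and one explicit family of test functions bounds the fiber entropy of the tangent. Second, we condition on the whole observed sequence before applying Birkhoff's theorem. The joining therefore need not be ergodic.

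\section{Preliminaries}

\subsection{Standard facts}

Besides basic measure theory and the elementary rules for Shannon entropy, we use four textbook facts. See \cite{Walters} for (F1) and (F2), and \cite[Chapter 10]{CFS} for (F3).

\begin{itemize}
\item[(F1)] \emph{Birkhoff's theorem.} In an ergodic system, the time averages of an integrable function $u$ converge almost surely to its mean. In particular $u(T^ny)/n\to0$ almost surely when $u\in L^1(\nu)$.
\item[(F2)] \emph{Martingale convergence.} If $A$ is a random variable with finitely many values, and $\cG_m$ are increasing $\sigma$-algebras that generate $\cG_\infty$, then $H(A\mid\cG_m)$ decreases to $H(A\mid\cG_\infty)$.
\item[(F3)] \emph{Two-sided extension.} The law of a stationary sequence in a Polish space, indexed by $k\ge0$, extends uniquely to a stationary law indexed by $k\in\Z$. If the first is ergodic, so is the second.
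\item[(F4)] \emph{Subgradients.} If $Q$ is a real-valued convex function on a real vector space and $g$ is a point of that space, there is a linear functional $\Lambda$ with $\Lambda(\psi)\le Q(g+\psi)-Q(g)$ for all $\psi$. This is the Hahn--Banach theorem for the sublinear map $\psi\mapsto\lim_{t\downarrow0}(Q(g+t\psi)-Q(g))/t$.
\end{itemize}

\subsection{Fiber entropy and the next symbol}\label{Sect:Next}

Fix $\lambda\in\cJ$. Under $\lambda$ the sequence $(S^kx,T^ky)_{k\ge0}$ is stationary. Let $(X_k,Y_k)_{k\in\Z}$ be its two-sided extension, realized on sequence space with law $\bP$ and shift $\tau$. Almost surely $X_{k+1}=SX_k$ and $Y_{k+1}=TY_k$ for all $k$. The sequence $(Y_k)_{k\in\Z}$ is ergodic by (F3). Let $A_k\in\cA$ be the zeroth coordinate of $X_k$, and put
\[
\cG=\sigma(Y_j:j\in\Z),\qquad\cF_k=\cG\vee\sigma(A_j:j<k).
\]

\begin{lemma}\label{Lemma:Entropy}
The numbers $h_m(\lambda)=H_\lambda(x_m\mid x_0^{m-1},y)$ decrease to $h^\nu(\lambda)$, and $h^\nu(\lambda)=H(A_0\mid\cF_0)$.
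\end{lemma}

\begin{proof}
By stationarity, and because $Y_{-m}$ determines all later $Y_j$,
\[
h_m(\lambda)=H\bigl(A_0\mid A_{-m}^{-1},(Y_j)_{j\ge-m}\bigr).
\]
By (F2) these numbers decrease to $h:=H(A_0\mid\cF_0)$. The chain rule gives $H_\lambda(x_0^{n-1}\mid y)=\sum_{m<n}h_m(\lambda)$, so the limit in \eqref{Eqn:Fiber} equals $h$ for $\xi(x)=x_0$. For any $\xi$ and any $m$,
\begin{align*}
H_\lambda\bigl(\xi(x),&\dots,\xi(S^{n-1}x)\mid y\bigr)\\
&\le H_\lambda(x_{-m}^{n+m-1}\mid y)+\sum_{k=0}^{n-1}H_\lambda\bigl(\xi(S^kx)\mid x_{k-m}^{k+m}\bigr)\\
&\le H_\lambda(x_0^{n-1}\mid y)+2m\log|\cA|+nH_\lambda\bigl(\xi(x)\mid x_{-m}^m\bigr).
\end{align*}
So the limit for $\xi$ is at most $h+H_\lambda(\xi(x)\mid x_{-m}^m)$. By (F2) the last term tends to zero as $m\to\infty$. Hence $h^\nu(\lambda)=h$.
\end{proof}

\section{The partition function and the variational principle}

Let $\cB$ be the vector space of functions $\psi:\cX\times\cY\to\R$ that are continuous in $x$, Borel in $y$, and have finite seminorm
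\[
\|\psi\|=\int\max_x|\psi(x,y)|\,d\nu(y).
\]
Such functions are jointly Borel. Maxima of this kind are Borel in $y$, since they can be computed on a countable dense set. Each $g^\theta$ lies in $\cB$. For $\psi\in\cB$ put $\psi_n=\sum_{k=0}^{n-1}\psi\circ R^k$ and
\begin{align*}
W_n(\psi,y)&=\sum_{w\in\cL_n}\max_{x\in[w]}e^{\psi_n(x,y)},\\
Q(\psi)&=\int\limsup_n\frac1n\log W_n(\psi,y)\,d\nu(y).
\end{align*}
By (F1) the integrand is almost surely at most $\log|\cA|+\|\psi\|$ in absolute value, so $Q$ is finite. We bound the growth of $W_n$ from below and from above, and then compare $W_n$ with $Z_n^\theta$.

\subsection{Lower bound}

\begin{proposition}\label{Prop:Lower}
Let $g\in\cB$ and $\lambda\in\cJ$. For $\nu$-almost every $y$,
\[
\liminf_n\frac1n\log W_n(g,y)\ge\int g\,d\lambda+h^\nu(\lambda).
\]
\end{proposition}

\begin{proof}
We use the process of Section \ref{Sect:Next}. Let $q_k$ be the value of $\bP(A_k=a\mid\cF_k)$ at $a=A_k$, which is almost surely positive, and put
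\[
\zeta_k=g(X_k,Y_k)-\log q_k=\zeta_0\circ\tau^k.
\]
By Lemma \ref{Lemma:Entropy}, $\zeta_0$ is integrable with mean $\int g\,d\lambda+h^\nu(\lambda)$.

For $w\in\cL_n$ let $q(w)=\bP(A_0^{n-1}=w\mid\cF_0)$. Since $\cF_{k+1}=\cF_k\vee\sigma(A_k)$, we have $q_0\cdots q_{n-1}=q(A_0^{n-1})$. On the event $A_0^{n-1}=w$ the point $X_0$ lies in $[w]$. Therefore
\[
\E\bigl[e^{\zeta_0+\dots+\zeta_{n-1}}\mid\cF_0\bigr]
\le\sum_{w:\,q(w)>0}q(w)\,\frac{\max_{x\in[w]}e^{g_n(x,Y_0)}}{q(w)}
\le W_n(g,Y_0).
\]
Conditioning on $\cG\subset\cF_0$ and using Jensen's inequality, we get
\[
\sum_{k=0}^{n-1}\E[\zeta_k\mid\cG]\le\log W_n(g,Y_0).
\]
Because $\tau^{-1}\cG=\cG$, the $k$th summand equals $\E[\zeta_0\mid\cG]\circ\tau^k$. The left side is thus a Birkhoff sum of an integrable function of the ergodic sequence $(Y_j)_{j\in\Z}$. Divide by $n$, apply (F1), and recall that $Y_0$ has law $\nu$.
\end{proof}

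\begin{remark}
The two-sided extension is what accommodates a non-invertible $T$. For such $T$ the conditional laws $\lambda_y$ of $x$ given $y$ need not satisfy the identity $\lambda_y\circ S^{-1}=\lambda_{Ty}$ of \cite[Lemma 3]{MMN}. For example, let $x$ be a fair coin sequence and $y=(x_k)_{k\ge0}$. Coordinate $-1$ is then deterministic under $\lambda_y\circ S^{-1}$ and uniform under $\lambda_{Ty}$. We do not use that identity.
\end{remark}

\subsection{Upper bound}

\begin{proposition}\label{Prop:Upper}
For each $g\in\cB$ there is $\lambda\in\cJ$ such that
\[
Q(g)\le\int g\,d\lambda+h^\nu(\lambda).
\]
\end{proposition}

\begin{proof}
By H\"older's inequality $\log W_n(\,\cdot\,,y)$ is convex, and hence so is $Q$. By (F4) there is a linear functional $\Lambda$ on $\cB$ with
\begin{equation}\label{Eqn:Tangent}
\Lambda(\psi)\le Q(g+\psi)-Q(g)\qquad(\psi\in\cB).
\end{equation}
The proof consists of three applications of this inequality.

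\smallskip
\emph{Step 1: $\Lambda$ is a probability measure with marginal $\nu$.}
Adding $\psi$ to $g$ raises $\log W_n$ by at most $\sum_{k<n}\max_x\psi(x,T^ky)$. So (F1) and \eqref{Eqn:Tangent}, applied to $\psi$ and $-\psi$, give
\begin{equation}\label{Eqn:MinMax}
\int\min_x\psi(x,y)\,d\nu(y)\le\Lambda(\psi)\le\int\max_x\psi(x,y)\,d\nu(y).
\end{equation}
Call $C\times E$ a rectangle if $C\subset\cX$ is clopen and $E\subset\cY$ is Borel. For fixed $C$, the additive set function $E\mapsto\Lambda(\1_{C\times E})$ lies between $0$ and $\nu$, and it equals $\nu$ if $C=\cX$. It is therefore a measure with a density $y\mapsto\lambda_y(C)$ with respect to $\nu$. There are only countably many clopen sets. So after a change on one null set, every $\lambda_y$ is a finitely additive probability on the clopen algebra. By compactness it is countably additive there, and it extends to a Borel probability measure on $\cX$. Put $\lambda=\int\lambda_y\otimes\delta_y\,d\nu(y)$.

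The functionals $\Lambda$ and $\psi\mapsto\int\psi\,d\lambda$ agree on indicators of rectangles. Both are bounded by $\|\cdot\|$, the first by \eqref{Eqn:MinMax}. These indicators span a dense subspace of $\cB$. Indeed, given $\psi$, freeze $x$ at one point of each cylinder on the coordinates $-m,\dots,m$. The resulting functions converge to $\psi$ in $\|\cdot\|$, by uniform continuity in $x$ and dominated convergence. Each is a finite sum $\sum_C\1_C(x)u_C(y)$, and each $u_C\in L^1(\nu)$ is a limit of simple functions. Hence $\Lambda(\psi)=\int\psi\,d\lambda$ on all of $\cB$.

\smallskip
\emph{Step 2: $\lambda$ is invariant.}
Let $\psi$ be the indicator of a rectangle. Adding $\pm(\psi\circ R-\psi)$ to $g$ changes $g_n$ by at most $1$, so it does not change $Q(g)$. By \eqref{Eqn:Tangent}, $\int\psi\circ R\,d\lambda=\int\psi\,d\lambda$. Rectangles form a $\pi$-system that generates the Borel sets, so $\lambda\in\cJ$.

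\smallskip
\emph{Step 3: $\lambda$ has enough entropy.}
Fix $m\ge1$ and $\epsilon>0$. For $u\in\cA^m$ and $a\in\cA$, let $p(a\mid u,y)=\lambda_y[ua]/\lambda_y[u]$, with the value $1/|\cA|$ if the denominator vanishes. Then $\sum_ap(a\mid u,y)=1$, and
\[
h_m(\lambda)=-\int\log p(x_m\mid x_0^{m-1},y)\,d\lambda.
\]
The bounded function
\[
\psi(x,y)=\log\bigl(p(x_m\mid x_0^{m-1},y)+\epsilon\bigr)
\]
belongs to $\cB$ and satisfies $-\int\psi\,d\lambda\le h_m(\lambda)$. Since $\psi_n(x,y)$ depends on $x$ only through $x_0^{n+m-1}$,
\begin{align*}
W_n(\psi,y)&\le\sum_{v\in\cA^{n+m}}\prod_{k=0}^{n-1}\bigl(p(v_{k+m}\mid v_k^{k+m-1},T^ky)+\epsilon\bigr)\\
&=|\cA|^m(1+\epsilon|\cA|)^n,
\end{align*}
where the letters of $v$ are summed out from right to left. Thus $Q(\psi)\le\epsilon|\cA|$. Now \eqref{Eqn:Tangent}, applied to $\psi-g$, yields
\[
Q(g)-\int g\,d\lambda\le Q(\psi)-\int\psi\,d\lambda\le\epsilon|\cA|+h_m(\lambda).
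\]
Let $\epsilon\to0$ and $m\to\infty$, and use Lemma \ref{Lemma:Entropy}.
\end{proof}

\begin{corollary}\label{Cor:VP}
Let $g\in\cB$. For $\nu$-almost every $y$,
\[
\lim_n\frac1n\log W_n(g,y)=Q(g)=\max_{\lambda\in\cJ}\Bigl\{\int g\,d\lambda+h^\nu(\lambda)\Bigr\}.
\]
\end{corollary}

\begin{proof}
Apply Proposition \ref{Prop:Lower} to the joining given by Proposition \ref{Prop:Upper}. The lower limit is then at least $Q(g)$ almost surely. The upper limit has integral $Q(g)$ by definition, so both limits equal $Q(g)$ almost surely. Proposition \ref{Prop:Lower} now shows that no joining gives a value above $Q(g)$, and Proposition \ref{Prop:Upper} shows that this value is reached.
\end{proof}

\subsection{Uniformity in the parameter}

\begin{proof}[Proof of Theorem \ref{Thm:Rate}]
By \eqref{Eqn:V} and Corollary \ref{Cor:VP}, $V(\theta)=-Q(g^\theta)$ is finite, and for each $\theta$,
\begin{equation}\label{Eqn:Pointwise}
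\lim_n\frac1n\log W_n(g^\theta,y)=-V(\theta)\quad\text{for $\nu$-almost every }y.
\end{equation}
Let $g^*(y)=\max_{\theta,x}|g^\theta(x,y)|$, which is integrable by (ii). Let $\omega_m(y)$ be the maximum of $|g^\theta(x,y)-g^{\theta'}(x',y)|$ subject to $d_\Theta(\theta,\theta')\le2^{-m}$ and $d_{\cX}(x,x')\le2^{-m}$. Then $\omega_m\le2g^*$, and $\omega_m\to0$ pointwise by uniform continuity on $\Theta\times\cX$. Hence $\epsilon_m:=\int\omega_m\,d\nu\to0$.

Suppose that $d_\Theta(\theta,\theta')\le2^{-m}$. Every joining has marginal $\nu$, so \eqref{Eqn:V} gives
\begin{equation}\label{Eqn:Continuity}
|V(\theta)-V(\theta')|\le\epsilon_m.
\end{equation}
Thus $V$ is continuous. Next let $n>2m$, $w\in\cL_n$ and $x,x'\in[w]$. We have $d_{\cX}(S^kx,S^kx')\le2^{-m}$ for $m\le k<n-m$. So $|g_n^\theta(x,y)-g_n^{\theta'}(x',y)|$ is at most
\[
\Delta_{m,n}(y)=\sum_{k=0}^{n-1}\omega_m(T^ky)+2\sum_{k=0}^{m-1}\bigl(g^*(T^ky)+g^*(T^{n-1-k}y)\bigr).
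\]
By \eqref{Eqn:Gibbs}, the number $\mu_\theta[w]\,e^{-\ell_n(\theta,x,y)}$ is within a factor $K$ of $\exp g_n^\theta(x,y)$. It is therefore within a factor $Ke^{\Delta_{m,n}(y)}$ of $\max_{x'\in[w]}\exp g_n^{\theta'}(x',y)$. Averaging over $x$ with respect to $\mu_\theta(\,\cdot\mid[w])$ and summing over $w$, we obtain
\begin{equation}\label{Eqn:Compare}
\bigl|\log Z_n^\theta(y)-\log W_n(g^{\theta'},y)\bigr|\le\log K+\Delta_{m,n}(y).
\end{equation}

For each $m$ choose a finite $2^{-m}$-dense set $\Theta_m\subset\Theta$. Outside a single null set of $y$, the limit \eqref{Eqn:Pointwise} holds at every point of $\bigcup_m\Theta_m$, and by (F1), $\Delta_{m,n}(y)/n\to\epsilon_m$ for every $m$. For such $y$, use \eqref{Eqn:Continuity} and \eqref{Eqn:Compare} with $\theta'$ a point of $\Theta_m$ nearest to $\theta$. This gives
\[
\limsup_n\,\sup_\theta\Bigl|\frac1n\log Z_n^\theta(y)+V(\theta)\Bigr|\le2\epsilon_m
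\]
for every $m$, which proves \eqref{Eqn:Uniform}.

It follows that $Z_n(y)=e^{o(n)}\int e^{-nV}d\pi_0$. For every $\epsilon>0$,
\[
\pi_0\{V<V_*+\epsilon\}\,e^{-n(V_*+\epsilon)}\le\int e^{-nV}d\pi_0\le e^{-nV_*}.
\]
The set on the left is open and non-empty, so it has positive prior mass. This proves \eqref{Eqn:Rate}.
\end{proof}

\section{Convergence of the posterior distributions}

\begin{proof}[Proof of Theorem \ref{Thm:Posterior}]
Fix $y$ satisfying \eqref{Eqn:Uniform} and \eqref{Eqn:Rate}. We may assume that $F=\Theta\setminus U$ is non-empty. It is compact and misses $\Theta_{\min}$, so $\gamma=\min_FV-V_*$ is positive. Then
\[
\pi_n(F\mid y)\le\frac{\sup_{\theta\in F}Z_n^\theta(y)}{Z_n(y)}=e^{-n\gamma+o(n)}.\qedhere
\]
\end{proof}

\end{document}
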